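\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\def\E{{\sf E}}
\newcommand{\prob}[1]{{\sf Pr}\left(#1\right)}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Isoperimetry of Harmonic Concave Functions:\\ The Limit of Spherical Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Deshpande and Vempala showed that the isoperimetric coefficient of a $(1/(n-1))$-harmonic-concave density in $\R^n$ is at least the reciprocal of its diameter, and that every larger exponent allows severe bottlenecks. We determine how far their inequality extends when the diameter is replaced by the best cut by a Euclidean ball. For $n\ge3$, the limit is $1/(n-2)$. Up to this exponent, every cut with mass $v$ on its smaller side is matched by a ball within a factor $O(\psi_n\log^2(2/v))$, where $\psi_n$ is the Kannan--Lov\'asz--Simonovits constant. Cuts that fall well below the diameter bound are matched within an absolute constant. For every larger exponent, we construct densities on which all balls miss the bottleneck by an arbitrarily large factor. We also show that for $(1/(n-k))$-harmonic-concave densities, $1\le k<n$, concentration of the distances to points implies concentration of all Lipschitz functions with a loss of $\sqrt k$, up to $\psi_n$, a logarithm and a polynomial change in the failure probability. A second construction shows that this power of $k$ is optimal.
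\end{abstract}

\section{Introduction}

A random walk with small steps samples a density quickly only if the density has no bottleneck. Let $\pi_f$ be the probability distribution with density proportional to $f:\R^n\to\R_+$. For a Borel set $A$ with open $h$-neighborhood $A_h$, write
\[
\pi_f^+(A)=\liminf_{h\downarrow0}\frac{\pi_f(A_h\setminus A)}{h},\qquad
v(A)=\min\{\pi_f(A),1-\pi_f(A)\},\qquad
\phi(A)=\frac{\pi_f^+(A)}{v(A)}.
\]
A \emph{cut} is a set with $v(A)>0$, and a bottleneck is a cut with small $\phi(A)$.

For $s>0$, the function $f$ is \emph{$s$-harmonic-concave} if $f=V^{-1/s}$ for a convex $V:\R^n\to(0,\infty]$. These classes contain the logconcave functions and grow with $s$. Chandrasekaran, Deshpande and Vempala found the largest of them in which the diameter controls all cuts.

\begin{theorem}\cite{CDV}\label{thm:cdv}
Let $n\ge2$ and let $f$ be $(1/(n-1))$-harmonic-concave on $\R^n$, with support of diameter $D$. Every measurable partition $\R^n=S_1\cup S_2\cup S_3$ into non-empty sets satisfies
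\[
\pi_f(S_3)\ge\frac{d(S_1,S_2)}{D}\min\{\pi_f(S_1),\pi_f(S_2)\}.
\]
\end{theorem}

In particular, $\phi(A)\ge1/D$. They also showed that this fails for every $s>1/(n-1)$. Their example is a truncated cone with a heavy tip, and its bottleneck is of a very simple kind: a small ball around the tip exposes it. This suggests a question about the densities beyond their limit. For which exponents is the best cut always essentially a ball? For such exponents, $1/D$ can be replaced by a quantity that is nearly tight for each individual density.

\subsection{From half-spaces to balls}

Kannan, Lov\'asz and Simonovits \cite{KLS} conjectured that half-spaces are near-optimal cuts for logconcave densities. Let $\psi_n\ge1$ be the least constant such that
\begin{equation}\label{eq:kls}
\Var F(Z)\le\psi_n^2\,\|\Cov Z\|_{\rm op}\,\E|\nabla F(Z)|^2
\end{equation}
for all logconcave random vectors $Z$ in $\R^n$ and all locally Lipschitz $F$. The conjecture is equivalent to $\psi_n=O(1)$. Klartag \cite{K} proved $\psi_n=O(\sqrt{\log n})$, and proofs of $\psi_n=O(1)$ appear in the recent preprints \cite{SZ,BKL,BK}. We keep $\psi_n$ explicit, so that either bound can be substituted.

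For $s\le1/n$, the measure $\pi_f$ is convex in the sense of Borell \cite{Bor}. For $s<1/n$, Bobkov \cite{Bob} and Bobkov and Ledoux \cite{BL} proved isoperimetric inequalities in terms of a typical value of $|x|$. Fradelizi, Gu\'edon and Pajor \cite{FGP} proved thin-shell estimates for $s<1/(n+2)$. Milinanni, Farghly and Yang \cite{MFY} recently sharpened the weighted inequalities for radial densities under a curvature condition. E.~Milman \cite{M17} obtained sharp bounds in terms of the diameter for $s<1/(n-1)$. None of these results reaches $s>1/(n-1)$, and we know of no earlier comparison between general cuts and balls in that range.

\subsection{The Cauchy density}

The Cauchy density, the main example of \cite{CDV}, shows why half-spaces must give way to balls. It is the law of $X=G/|g|$, where $G\in\R^n$ and $g\in\R$ are independent standard Gaussians. All its one-dimensional marginals are standard Cauchy, so every half-space $H$ with $v(H)\ge1/4$ has $\phi(H)=\Omega(1)$. On the other hand, the density of $|X|$ is $O(1/\sqrt n)$, so the centered ball of mass $1/2$ has $\phi=O(1/\sqrt n)$. This failure of thin-shell concentration under heavy tails is well known; see \cite[Proposition 5]{FGP}.

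\subsection{Our results}

Throughout, $n\ge3$ and $0<\int f<\infty$. The letters $c,C$ denote positive absolute constants unless stated otherwise. Let $R_f(\eps)$ be the least radius of a closed ball of mass at least $1-\eps$. It is at most the diameter of the support.

Our first theorem says that up to the exponent $1/(n-2)$, every serious violation of the bound of Theorem \ref{thm:cdv} is witnessed by a ball. Its proof does not use \eqref{eq:kls}.

\begin{theorem}\label{thm:neck}
Let $f$ be $(1/(n-2))$-harmonic-concave, and let $A$ be a cut with $v(A)=v$ and $\phi(A)\le c/R_f(v/4)$. Then there is a Euclidean ball $B$ with
\[
v(B)\ge v/4\qquad\text{and}\qquad\pi_f^+(B)\le C\,\pi_f^+(A).
\]
\end{theorem}

At the cost of a factor $\psi_n$ and logarithms in $v$, the comparison holds for all cuts.

\begin{theorem}\label{thm:main}
Let $f$ be $(1/(n-2))$-harmonic-concave, and let $A$ be a cut with $v(A)=v$. Then there is a Euclidean ball $B$ with
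\[
v(B)\ge\frac{c\,v}{\log(2/v)}\qquad\text{and}\qquad\phi(B)\le C\,\psi_n\log^2(2/v)\,\phi(A).
\]
\end{theorem}

The exponent cannot be increased in either theorem, even if the constants may depend on the dimension.

\begin{theorem}\label{thm:limit}
For every $s>1/(n-2)$ there is $c(n,s)>0$ with the following property. For every $\eps>0$ there are an $s$-harmonic-concave $f$, supported on a fixed cylinder, and a set $A$ with $\pi_f(A)=1/2$ such that
\[
\phi(A)\le\eps,\qquad\text{while}\qquad\phi(B)\ge c(n,s)\quad\text{for every ball $B$ with $v(B)>0$.}
\]
\end{theorem}

The table compares the two limits. The middle column is from \cite{CDV}. The last column refers to cuts with a constant fraction of the mass on each side.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Exponent & Diameter bound holds? & Balls optimal within $O(\psi_n)$?\\
\hline
$s\le1/(n-1)$ & Yes & Yes\\
$1/(n-1)<s\le1/(n-2)$ & No & Yes\\
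$s>1/(n-2)$ & No & No\\
\hline
\end{tabular}
\end{center}

Past $1/(n-2)$, balls no longer control boundary measure, but they still control concentration. Let $X\sim\pi_f$. Define $\Lambda_f(\eps)$ as the least $w$ such that, for every $1$-Lipschitz $F$, some closed interval of length $w$ contains $F(X)$ with probability at least $1-\eps$. Define the \emph{shell width} $\Delta_f(\eps)$ in the same way, using only the functions $F(x)=|x-a|$, $a\in\R^n$. Clearly $\Delta_f\le\Lambda_f$.

\begin{theorem}\label{thm:conc}
Let $1\le k<n$, $0<\eps\le1/2$ and $\lambda=\log(2k/\eps)$. If $f$ is $(1/(n-k))$-harmonic-concave, then
\[
\Lambda_f(\eps)\le C\,\psi_n\sqrt k\,\lambda\;\Delta_f\!\left(\frac{c\,\eps}{k^2\lambda}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:conclimit}
For all $1\le k<n$ and $0<\eta\le1/4$ there is a $(1/(n-k))$-harmonic-concave $f$ with
\[
\Lambda_f(1/4)\ge c\sqrt{\frac{k}{\log(2/\eta)}}\;\Delta_f(\eta).
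\]
\end{theorem}

Two properties hold up to the exponent $1/(n-2)$. Every hyperplane section satisfies Theorem \ref{thm:cdv} in its own dimension, and every two-dimensional marginal is quasi-concave. We combine them to show that one side of a bottleneck must lie almost entirely in a small ball. For Theorems \ref{thm:main} and \ref{thm:conc}, we write $f$ as a mixture of logconcave densities at different temperatures. If the mass lies in a thin shell, we show that the temperature is essentially constant.

\section{Preliminaries}

We write $\pi=\pi_f$ and $\psi=\psi_n$, and $B(z,r)$ is a closed ball. The classes we consider are closed under invertible affine maps and under restriction to convex sets. Every cut has $\pi^+(A)>0$, because $f$ is bounded below on compact convex subsets of the interior of its support.

The next lemma is the endpoint case of the Borell--Brascamp--Lieb inequality \cite{Bor,BrL}.

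\begin{lemma}\label{lem:bbl}
Every two-dimensional marginal $q:\R^2\to[0,\infty]$ of a $(1/(n-2))$-harmonic-concave function on $\R^n$ is quasi-concave, that is, all the sets $\{q>t\}$ are convex.
\end{lemma}

We also use Pr\'ekopa's theorem that marginals of logconcave functions are logconcave, together with the following facts. Parts (a) and (b) are standard \cite{LV,BGVV}. Part (c) follows from \eqref{eq:kls} by \cite{GM}, and (d) is due to E.~Milman \cite{M09}.

\begin{lemma}\label{lem:lc}
\begin{enumerate}
\item[(a)] Let $\xi$ be a real logconcave variable with standard deviation $\omega$. Its density is at most $1/\omega$, and is at least $cp/\omega$ at any point with mass at least $p$ on each side. Each side of the mean has mass at least $1/e$, and $\prob{|\xi-\E\xi|>\tau\omega}\le e^{1-\tau}$.
\item[(b)] An isotropic logconcave density in $\R^2$ is at most $Ce^{-c|x|}$.
\item[(c)] If $Z$ is logconcave in $\R^n$, $\|\Cov Z\|_{\rm op}\le\sigma^2$ and $F$ is $1$-Lipschitz, then $\prob{|F(Z)-\E F(Z)|>C\psi\sigma\tau}\le2e^{-\tau}$.
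\item[(d)] If $\nu$ is a logconcave probability measure and $\E_\nu|F-\E_\nu F|\le L$ for all $1$-Lipschitz $F$, then $\nu^+(A)\ge(c/L)\min\{\nu(A),1-\nu(A)\}$ for all Borel $A$.
\end{enumerate}
\end{lemma}

For a unit vector $\theta$, we have $|x+t\theta|-t\to\langle x,\theta\rangle$ as $t\to\infty$. Hence $\langle X,\theta\rangle$ also lies in a closed interval of length $\Delta_f(\eps)$ with probability at least $1-\eps$.

\section{Isoperimetry}

We start in the plane. If a function of $x$ is close to a function of $y$ on a convex set, then it is close to a constant. The proof is a Whitney chain argument, of the kind used for coordinate hit-and-run in \cite{NRS}. What matters for us is that one constant $\bar a$ serves all convex sets through a given segment.

\begin{lemma}\label{lem:plane}
Let $I$ be an interval of length $\ell\in(0,1]$, and let $Q\subseteq[-1,1]\times\R$ be a compact convex set containing $I\times\{0\}$. Let $a,b:\R\to[0,1]$ be measurable, and let $\bar a$ be the mean of $a$ on the middle third of $I$. Then
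\[
\int_Q|a(x)-\bar a|\,dx\,dy\le C(\ell)\int_Q|a(x)-b(y)|\,dx\,dy .
\]
\end{lemma}

\begin{proof}
Assume that $Q$ has positive area, and rescale $y$ so that $\max_Q|y|=1$. Then the area $|Q|$ lies in $[\ell/2,4]$. Let $[p,q]$ be the projection of $Q$ on the $x$-axis, and let $d(x)=\min\{x-p,q-x\}$. Let $[y^-(x),y^+(x)]$ be the vertical chord at $x$, and let $m(x)$ be its length. The function $m$ is concave with maximum at least $\ell/4$, so $m\ge\ell d/8$.

Let $L$ be an affine function whose graph joins a point of $Q$ over $p$ to a point of $Q$ over $q$. Its slope is at most $2/\ell$ in absolute value. The functions $m$, $y^+-L$ and $L-y^-$ are concave and lie between $0$ and $m$. Therefore, almost everywhere,
\[
|m'|\le\frac md,\qquad |(y^\pm)'|\le\frac md+\frac2\ell\le\frac{17m}{\ell^2d}.
\]
Starting from its midpoint, divide $(p,q)$ into consecutive intervals $J_i$, $i\in\mathbb Z$, with $\int_{J_i}dx/d(x)=\kappa:=\ell^2/400$. On $J_i\cup J_{i+1}$, the functions $m$ and $d$ vary by a factor of at most $2$. If $m_i$ is the maximum of $m$ there, then $y^\pm$ vary by at most $m_i/10$. So $Q$ contains a rectangle $(J_i\cup J_{i+1})\times T_i$ with $|T_i|\ge m_i/2$.

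Let $Q_i$ be the part of $Q$ over $J_i$, let $c_i$ be the mean of $b$ on $T_i$, and let $e_i=\int_{Q_i\cup Q_{i+1}}|a-b|$. Jensen's inequality on the rectangle gives
\[
\int_{Q_i\cup Q_{i+1}}|a-c_i|\le2e_i,\qquad\text{and hence}\qquad |Q_i|\,|c_i-c_{i-1}|\le2e_i+2e_{i-1}.
\]
By concavity, $m\le2m(x)$ between $x$ and the nearer endpoint of $[p,q]$. Thus the part of $Q$ lying beyond $J_i$, as seen from the midpoint, has area at most $C|Q_i|/\kappa$. Telescoping $c_i-c_0$, we get
\[
\int_Q|a-c_0|\le2\sum_ie_i+\frac C\kappa\sum_i|Q_i|\,|c_i-c_{i-1}|\le\frac{C'}\kappa\int_Q|a-b|.
\]
Finally, $m\ge\ell^2/24$ on the middle third of $I$, so $|\bar a-c_0|\le72\ell^{-3}\int_Q|a-c_0|$.
\end{proof}

Next we show that one side of a cheap cut lies almost entirely in a narrow slab.

\begin{lemma}\label{lem:slab}
Let $\mu$ be a finite measure with a $(1/(n-2))$-harmonic-concave density whose support has diameter at most $D$. Let $\xi$ be a non-constant affine function with $|\xi|\le1$ on the support. For every Borel set $A$ and $\ell\in(0,1]$ there is a closed interval $I_0$ of length $\ell$ such that
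\[
\min\big\{\mu(A\cap\{\xi\notin I_0\}),\ \mu(A^c\cap\{\xi\notin I_0\})\big\}\le C(\ell)\,D\,\mu^+(A).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be any non-constant affine function. The hyperplanes $\{\zeta=t\}$ have dimension $n-1$, so Theorem \ref{thm:cdv} applies to them. On almost every one of them, the smaller of the masses of $A$ and $A^c$ is therefore at most $1+D/h$ times the mass of $A_h\setminus A$. Let $b_\zeta(t)\in\{0,1\}$ indicate whether $A$ has the larger mass. Integrating over $t$ and letting $h\to0$ gives
\begin{equation}\label{eq:slice}
\int|1_A-b_\zeta(\zeta)|\,d\mu\le D\mu^+(A).
\end{equation}

Choose $\zeta$ with gradient linearly independent of that of $\xi$. Let $q$ be the density of the image of $\mu$ under $(\xi,\zeta)$. By Lemma \ref{lem:bbl}, the sets $Q_t=\{q>t\}$ are convex. Let $t_0\in[0,\infty]$ be the supremum of those $t\ge0$ for which the projection of $Q_t$ on the first axis is longer than $\ell$, with $t_0=0$ if there are none. Since $Q_{t_0}=\bigcup_{t>t_0}Q_t$, the projection of $Q_{t_0}$ lies in a closed interval $I_0$ of length $\ell$. If $t_0=0$, we are done.

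Otherwise, the closures of $Q_t$, $t<t_0$, are nested compact convex sets. They have a common segment whose projection $I$ has length $\ell$. Subtracting an affine function of $\xi$ from $\zeta$, we may assume that this segment is $I\times\{0\}$. This changes neither $t_0$ nor $I_0$. Put $a=b_\xi$ and $b=b_\zeta$ for this new $\zeta$. By \eqref{eq:slice}, $\int|a(x)-b(y)|\,q\le2D\mu^+(A)$. Apply Lemma \ref{lem:plane} to each closed level set and integrate over $0<t<t_0$:
\[
\int|a(x)-\bar a|\min\{q,t_0\}\le2C(\ell)D\mu^+(A).
\]
We have $q\le t_0$ wherever $x\notin I_0$. So, by \eqref{eq:slice} again,
\[
\int_{\{\xi\notin I_0\}}|1_A-\bar a|\,d\mu\le(2C(\ell)+1)D\mu^+(A).
\]
One of $\bar a$ and $1-\bar a$ is at least $1/2$, and the lemma follows.
\end{proof}

\subsection{Isoperimetry of $(1/(n-2))$-harmonic-concave functions}

A random choice of $\xi$ turns the slab into a ball, with no loss in the dimension.

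\begin{lemma}\label{lem:ball}
There is an absolute constant $C_0$ with the following property. Let $f$ be $(1/(n-2))$-harmonic-concave, let $A$ be a cut and let $B$ be a ball of radius $R$. Then there are a ball $B'$ of radius $R/100$ and a side $E\in\{A,A^c\}$ such that
\[
\pi(E\cap B\setminus B')\le C_0R\,\pi^+(A).
\]
\end{lemma}

\begin{proof}
We may take $B=B(0,1)$. Put $M=C_0\pi^+(A)$. Suppose that each of the sets $E=A\cap B$ and $E=A^c\cap B$ has mass greater than $M$ outside every ball of radius $1/100$.

For each of them there is a random pair $(X,X')$ with $|X-X'|\ge1/200$, such that the laws of $X$ and $X'$ are both at most $(2/M)\pi|_E$. Indeed, if some ball $B(z,1/200)$ holds more than half the mass of $E$, draw $X$ from $\pi$ conditioned on $E\cap B(z,1/200)$, and $X'$ from $\pi$ conditioned on $E\setminus B(z,1/100)$. Otherwise, take two independent samples from $\pi$ conditioned on $E$, and condition on $|X-X'|\ge1/200$, which has probability at least $1/2$.

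Let $\xi(x)=\langle G,x\rangle/10$ with $G$ a standard Gaussian vector, and let $\ell=10^{-5}$. For each fixed pair, with probability at least $0.96$,
\[
|\xi(X)|\le1,\qquad|\xi(X')|\le1,\qquad|\xi(X)-\xi(X')|>\ell .
\]
By Markov's inequality, we can fix $G$ so that this event has probability at least $1/2$ for both choices of $E$. Now let $I_0$ be any interval of length $\ell$. One of $X,X'$ lies in $\{|\xi|\le1,\ \xi\notin I_0\}$ with probability at least $1/4$. So this set contains mass at least $M/8$ of each $E$. For large $C_0$, this contradicts Lemma \ref{lem:slab} applied to the restriction of $\pi$ to $B\cap\{|\xi|\le1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neck}]
Let $p=\pi^+(A)$ and $R_*=R_f(v/4)$, and let $B_*=B(z_0,R_*)$ have mass at least $1-v/4$. Put $R_j=2\cdot10^{-j}R_*$ and $\delta_j=C_0pR_j$. With $c=1/(12C_0)$, the hypothesis gives $\sum_{j\ge0}\delta_j\le v/4$.

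We construct balls $B_j=B(z_j,R_j)$ and $B_j'=B(z_j,R_j/10)$ such that, for one fixed side $E$ and for $j\ge1$,
\begin{equation}\label{eq:inv}
\pi(E\cap B_j\setminus B_j')\le\delta_{j-1},\qquad \pi(E\cap B_j')\ge\frac{3v}4-\sum_{i<j}\delta_i\ge\frac v2 .
\end{equation}
Lemma \ref{lem:ball}, applied to $B_0$, provides $E$ and $B_1'$. Since $\pi(E\cap B_*)\ge3v/4>\delta_0$, the ball $B_1'$ meets $B_*$. So $B_1\subseteq B_0$, and \eqref{eq:inv} holds for $j=1$.

Given \eqref{eq:inv} for $j$, apply the lemma to $B_j$. If it returns the side $E$, take the ball it returns as $B'_{j+1}$. This ball meets $B_j'$, so $B_{j+1}\subseteq B_j$, and \eqref{eq:inv} holds for $j+1$. This cannot continue forever, because all sufficiently small balls have mass less than $v/2$.

So at some stage $j\ge1$ the lemma returns $E^c$ and a ball of radius $R_j/100$. That ball misses one of the two shells
\[
\{0.2R_j\le|x-z_j|\le0.3R_j\},\qquad\{0.5R_j\le|x-z_j|\le0.6R_j\}.
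\]
The shell it misses has width $R_j/10$ and mass at most $\delta_{j-1}+\delta_j=11C_0pR_j$. It therefore contains the boundary of a ball $B=B(z_j,t)$ with $\pi^+(B)\le110C_0p$. Since $B\supseteq B_j'$, we have $\pi(B)\ge v/2$. Since $t<R_*$, we have $\pi(B^c)>v/4$.
\end{proof}

To treat the remaining cuts, we need the following dichotomy, which is proved in Section \ref{sec:conc}.

\begin{prop}\label{prop:dich}
There are absolute constants $c_1,C_1$ with the following property. Let $f$ be $(1/(n-k))$-harmonic-concave, $1\le k<n$, and let $0<\eps\le1/4$. Put
\[
\lambda=\log\frac{2k}\eps,\qquad\eta=\frac{c_1\eps}{k^2\lambda},\qquad\Delta=\Delta_f(\eta/100).
\]
Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $R_f(\eps)\le C_1\psi\sqrt{k\lambda}\,\Delta$.
\item[(b)] $\Lambda_f(2\eps)\le C\psi\lambda\Delta$, and every cut $A$ satisfies $\pi^+(A)\ge c\,(v(A)-2\eps)/(\psi\lambda\Delta)$.
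\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the proposition with $k=2$ and $\eps=v/4$. Let $\phi^\circ$ be the infimum of $\phi(B)$ over balls with $v(B)\ge\eta/200$. The distribution function $F$ of $|X-a|$ satisfies $F'\ge\phi^\circ\min\{F,1-F\}$ almost everywhere on $\{\eta/200\le F\le1-\eta/200\}$. Integrating gives
\[
\phi^\circ\Delta\le2\log(100/\eta)\le C\lambda .
\]
In case (a), Theorem \ref{thm:neck} gives $\phi(A)\ge c\min\{1/R_f(\eps),\phi^\circ\}$. In case (b), $\phi(A)\ge c/(\psi\lambda\Delta)$. Either way, $\phi^\circ\le C\psi\lambda^2\phi(A)$. Since $\phi(A)>0$, some ball attains this bound with $2C$ in place of $C$.
\end{proof}

\subsection{Lower bound for spherical cuts}

Beyond $1/(n-2)$, a bottleneck can surround a whole segment, and no ball can follow it.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
In this proof, constants may depend on $n$ and $s$. Let $\beta=1/s<n-2$ and write $x=(x_1,x')\in\R\times\R^{n-1}$. For small $\theta>0$, define
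\[
K=\{|x_1|\le1,\ |x'|\le1\},\qquad f=\big(\delta+(|x'|-\theta)_+\big)^{-\beta}1_K,\qquad A=\{|x'|\le2\theta\}.
\]
Then $f$ is $s$-harmonic-concave. For $0<\delta\le1$, we have $f\ge2^{-\beta}$ on $K$ and $f\le(|x'|/2)^{-\beta}$ off $A$. So $\int_{A^c}f$ lies between two positive constants. The integral $\int_Af$ is small when $\delta=1$, and tends to infinity as $\delta\to0$. We can therefore choose $\delta\in(0,1)$ with $\pi(A)=1/2$. The density of $\pi$ is then at least $c$ on $K$, and at most $C$ where $|x'|\ge1/2$. Moreover,
\[
\pi^+(A)\le C\theta^{n-2-\beta}\longrightarrow0\qquad\text{as }\theta\to0.
\]

Let $B$ be a ball, and let $E\in\{B,B^c\}$ be the side of smaller volume in $K$. Theorem \ref{thm:cdv} for the uniform density on $K$ gives
\begin{equation}\label{eq:unif}
\vol(E\cap K)\le C\pi^+(B).
\end{equation}
Call $[-1,1]\times\{x'\}$ a fiber, and call it an inner fiber if $|x'|\le1/2$. The measure $\pi$ is uniform along fibers. By Fatou's lemma, the fibers that meet both $B$ and $B^c$ in positive length have total mass at most $2\pi^+(B)$.

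Suppose that no inner fiber lies in $E$ up to a set of length zero. Then $\pi(E)\le2\pi^+(B)+C\vol(E\cap K)$, and \eqref{eq:unif} gives $\phi(B)\ge c$.

Otherwise, let $z$ be the midpoint of such a fiber, so that $B(z,1/2)\subseteq K$. If $E=B^c$, then $E$ contains an open half-space with $z$ on its boundary. If $E=B$, then $B$ has radius at least $1$, so it contains a ball of radius $1/4$ that contains $z$. In both cases $\vol(E\cap K)\ge c$, and \eqref{eq:unif} gives $\pi^+(B)\ge c$.
\end{proof}

\section{Concentration of $s$-harmonic-concave functions}\label{sec:conc}

In this section we prove Proposition \ref{prop:dich}. Theorem \ref{thm:conc} follows by applying it with $\eps/2$, because $\Lambda_f\le2R_f$.

We keep the notation of the proposition, write $R=R_f(\eps)$, and assume that (a) fails:
\begin{equation}\label{eq:large}
R>C_1\psi\sqrt{k\lambda}\,\Delta .
\end{equation}
The constant $c_1$ is chosen first, and $C_1$ last. For each $a\in\R^n$, fix $r(a)$ such that $|X-a|\in[r(a),r(a)+\Delta]$ with probability at least $1-\eta/100$. Put the origin at the center of a ball of radius $R$ and mass at least $1-\eps$. By the definition of $R$,
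\begin{equation}\label{eq:r}
R-\Delta\le\inf_ar(a)\le r(0)\le R .
\end{equation}

We use the classical lifting to a cone, which goes back at least to Ball \cite{Ball}. Let $f=V^{-\beta}$ with $\beta=n-k$. Let $(X,T)$ have density proportional to $t^{\beta-1}e^{-tV(x)}$ on $\R^n\times(0,\infty)$, so that $X\sim\pi$ and $T$ is an inverse temperature. With $Y=TX$, the pair $(Y,T)$ has density proportional to
\begin{equation}\label{eq:lift}
t^{-k-1}e^{-tV(y/t)}.
\end{equation}
The second factor is logconcave in $(y,t)$. The first is not, and this is the difficulty.

\subsection{The range of temperatures}

\begin{lemma}\label{lem:range}
With probability $1-\eps/2$, the variable $\log T$ lies in an interval of length at most $Ck\lambda$. Here $C$ does not depend on $c_1$, once $c_1$ is small enough.
\end{lemma}

\begin{proof}
Rescale $x$ and $V$ so that $R=1$ and $\prob{T\le1}=\eps/4$. Define $M$ by $\prob{T\ge M}=\eps/4$. We bound $M$. Let $m=\lceil k\rceil+1$ and $b=100m$.

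By \eqref{eq:large} and \eqref{eq:r}, $\prob{|X|>2}\le\eta$. Let $H$ be an affine subspace of dimension at most $m$. Use the bound for linear functions on an orthonormal frame of $H$. It shows that the projection of $X$ to $H$ is within $\sqrt m\Delta$ of some point $a\in H$, except with probability $m\eta$. Also $|X-a|\ge1-\Delta$, except with probability $\eta$. So
\begin{equation}\label{eq:flat}
\prob{d(X,H)<1/2}\le(m+1)\eta .
\end{equation}
In particular, $m<n$.

Let $G$ be an independent $m\times n$ standard Gaussian matrix. Given $G$, the pair $(GY,T)$ has density $t^{-k-1}q(y,t)$ with $q$ logconcave, by \eqref{eq:lift} and Pr\'ekopa's theorem. Call $G$ good if $\prob{T\le1,\ |GX|\le b\mid G}\ge\eps/8$. By Markov's inequality, $G$ is good with probability at least $0.9$. Since $\int_0^1t^{m-k-1}dt\le1$, for good $G$ there is a point
\[
p_*=(t_*x_*,t_*),\qquad t_*\le1,\quad|x_*|\le b,\qquad q(p_*)\ge q_*:=\frac{\eps}{16(2b)^m}.
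\]
Consider the set $\{t\ge1,\ q\le\theta q_*\}$, and map each of its points to its midpoint with $p_*$. This does not increase $t$. It multiplies $q$ by at least $\theta^{-1/2}$, and it multiplies volume by $2^{-m-1}$. So the set has probability at most $2^{m+1}\sqrt\theta$. Choose $\theta<1$ to make this bound equal to $\eps/(100(m+1))$.

Now draw $(X_i,T_i)$, $0\le i\le m$, conditioned on $T\ge M$, independently of each other and of $G$. Put $x_i=GX_i$. For small $c_1$, with probability at least $0.9$, all $|X_i|\le2$ and each $X_i$ is at distance at least $1/2$ from the affine hull of its predecessors; this uses \eqref{eq:flat}. Given the $X_i$, the quantity $|\det(x_i-x_0)_{i=1}^m|$ is the product of these distances and of $m$ independent chi variables. Each chi variable exceeds $1/(10m)$ with probability at least $1-1/(10m)$. A union bound gives an outcome in which $G$ is good and, for all $i$,
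\[
|x_i|\le b,\qquad q(T_ix_i,T_i)\ge\theta q_*,\qquad|\det(x_j-x_0)_{j=1}^m|\ge(20m)^{-m}.
\]

The segment from $p_*$ to $(T_ix_i,T_i)$ meets the hyperplane $t=M$ at a point $(Mx_i',M)$, with $|x_i'|\le b$ and $|x_i'-x_i|\le2b/M$. Replacing the $x_i$ by the $x_i'$ changes the determinant by at most $2m(2b)^m/M$. So either $M\le(Cm)^{Cm}$, or the new determinant is at least $\frac12(20m)^{-m}$ in absolute value. In the second case, integrate the density over the simplex with vertices $p_*$ and $(Mx_i',M)$, on which $q\ge\theta q_*$. This gives
\[
1\ge M^{-k-1}\,\theta q_*\,\frac{(M-1)M^m}{2\,(m+1)!\,(20m)^m}.
\]
Since $m-k\ge1$, in both cases $M\le(Cm)^{Cm}\eps^{-3}$.
\end{proof}

\subsection{Windows}

Divide the line into \emph{cells} of length $h=1/(4\sqrt k)$. Call a cell \emph{heavy} if it contains $\log T$ with probability at least $\eta$. The interval of Lemma \ref{lem:range} meets at most $Ck^{3/2}\lambda$ cells. So, for small $c_1$, the heavy cells have total probability at least $1-\eps$. We now fix $c_1$, and note that $\log(1/\eta)\le C\lambda$.

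A \emph{window} is a union $I$ of at most four consecutive cells, one of which is heavy. For $\log t\in I$, the function $(k+1)\log t$ differs from its chord by at most $1$. By \eqref{eq:lift}, the law of $(Y,T)$ given $\log T\in I$ is therefore within a factor $e$ of a logconcave probability measure $\nu$. The ratio of the two densities depends only on $t$.

When we work in one window, we divide $Y$ and $T$ by $\E_\nu T$. Then $\E_\nu T=1$ and $1/e\le T\le e$. Put
\[
a=\E_\nu Y,\qquad Z=Y-Ta,\qquad\rho^2=\E_\nu|Z|^2,\qquad\omega^2=\Var_\nu T .
\]
Under $\nu$, the vector $Z$ is centered and logconcave, and $X=a+Z/T$.

\begin{lemma}\label{lem:window}
In every window:
\begin{enumerate}
\item[(i)] $\|\Cov_\nu Z\|_{\rm op}\le C\Delta^2$;
\item[(ii)] $\omega\rho\le C\psi\Delta$;
\item[(iii)] $\nu(|X-a-Z|>C\psi\Delta\tau)\le Ce^{-\tau}$ for $\tau\ge1$;
\item[(iv)] $|\rho-R|\le C\psi\Delta$.
\end{enumerate}
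\end{lemma}

\begin{proof}
An event of probability at most $\eta/100$ has $\nu$-probability at most $e/100$. So each distance function and each unit linear function of $X$ lies in its interval of length $\Delta$ with $\nu$-probability at least $0.97$.

(i) For a unit vector $\theta$, the variable $\langle\theta,X-a\rangle=\langle\theta,Z\rangle/T$ takes each sign with probability at least $1/e$. So its interval contains $0$, and $|\langle\theta,Z\rangle|\le e\Delta$ with probability at least $0.97$. The density bound in Lemma \ref{lem:lc}(a) gives (i).

(ii) By (i) and \eqref{eq:kls},
\begin{equation}\label{eq:shell}
\E_\nu(|Z|-\rho)^2\le2\Var_\nu|Z|\le C\psi^2\Delta^2 .
\end{equation}
Since $|X-a|=|Z|/T$, the variable $\rho/T$ is within $C\psi\Delta$ of $r(a)$ with probability at least $0.9$. So $T$ lies in an interval of length $C\psi\Delta/\rho$ with that probability. Use the density bound again.

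(iii) We have $|X-a-Z|\le e\rho|T-1|+2e\big||Z|-\rho\big|$. Apply (i), (ii) and Lemma \ref{lem:lc}(a),(c).

(iv) For any $a'$, the variable $|Z+a-a'|$ has second moment $\rho^2+|a-a'|^2$ and variance at most $C\psi^2\Delta^2$. By (iii), $r(a')=\sqrt{\rho^2+|a-a'|^2}+O(\psi\Delta)$. Take the infimum over $a'$ and use \eqref{eq:r}.
\end{proof}

Let $w$ be the density of $\log T$. Let $\mu_u\propto e^{-e^uV}$ be the law of $X$ given $\log T=u$. Write $\Sigma_u$ for its covariance matrix, and put $\sigma_u^2=\|\Sigma_u\|_{\rm op}$ and $\rho_u^2=\tr\Sigma_u$.

\begin{lemma}\label{lem:typical}
Every window $I$ contains a point $u$, with at least a quarter of $\int_Iw$ on each side of it in $I$, such that
\[
w(u)\ge\eta/10,\qquad\sigma_u\le C\Delta,\qquad|\rho_u-R|\le C\psi\Delta .
\]
\end{lemma}

\begin{proof}
Choose $u$ with density proportional to $w$ on $I$. It lies between the quartiles with probability $1/2$. As $|I|\le1$, we have $w(u)\ge\eta/10$ with probability at least $0.9$. By \eqref{eq:shell} and Markov's inequality, $\E[(|Z|-\rho)^2\mid T]\le C\psi^2\Delta^2$ with probability at least $0.9$. Fix $u$ with all three properties, and let $t$ be the corresponding normalized value of $T$.

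Each side of $t$ has $\nu$-mass at least $1/(4e)$. So $|t-1|\le C\omega$, and the $\nu$-density of $T$ at $t$ is at least $c/\omega$. For a unit vector $\theta$, write $\langle\theta,Z\rangle=\alpha\xi+\alpha'\zeta$. Here $\zeta=(T-1)/\omega$, the pair $(\xi,\zeta)$ is isotropic and logconcave under $\nu$, and $\alpha^2+\alpha'^2\le C\Delta^2$. Lemma \ref{lem:lc}(b) now gives $\E[\langle\theta,Z\rangle^2\mid T=t]\le C\Delta^2$.

Hence $\sigma_u\le C\Delta$ and $|\E[Z\mid T=t]|\le C\Delta$. It follows that $t\rho_u=\rho+O(\psi\Delta)$. Parts (ii) and (iv) of Lemma \ref{lem:window} finish the proof.
\end{proof}

\subsection{Comparing two windows}

Lemma \ref{lem:typical} says that all windows have almost the same radius. We now show that lowering the temperature must reduce the radius. Put
\[
\chi(u)=n-\Var_{\mu_u}(e^uV).
\]
The varentropy inequality of Nguyen and Wang (see \cite{N,FMW}) states that $\chi\ge0$. The next lemma is a stability version of it, in the spirit of Eldan and Klartag's work on the Brunn--Minkowski inequality \cite{EK}. Both lemmas below are proved in the appendix.

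\begin{lemma}\label{lem:drift}
For $u_0<u_1$,
\[
\log\frac{\rho_{u_0}}{\rho_{u_1}}\ge(u_1-u_0)-\frac{\psi\,\sigma_{u_1}}{\rho_{u_1}}\int_{u_0}^{u_1}\sqrt\chi .
\]
\end{lemma}

\begin{lemma}\label{lem:length}
Let $I_0$ consist of a heavy cell and its right neighbor, and let $I_1$ consist of a heavy cell and its left neighbor. Suppose that $I_1$ lies at least $h$ to the right of $I_0$. If $u_i\in I_i$ are given by Lemma \ref{lem:typical}, then
\[
\int_{u_0}^{u_1}\sqrt\chi\le C\sqrt{k\lambda}\,(u_1-u_0).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:dich}]
Suppose that the heavy cells do not fit in one window. Then there are $I_0,I_1,u_0,u_1$ as in Lemma \ref{lem:length}. For large $C_1$, Lemmas \ref{lem:typical}--\ref{lem:length} and \eqref{eq:large} give
\[
\frac{C}{C_1\sqrt k}\ \ge\ \log\frac{\rho_{u_0}}{\rho_{u_1}}\ \ge\ (u_1-u_0)\Big(1-\frac C{C_1}\Big)\ \ge\ \frac1{8\sqrt k},
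\]
which is a contradiction. So a single window has probability at least $1-\eps$. We work in this window and put $L=\psi\Delta$.

Let $F$ be $1$-Lipschitz. By Lemma \ref{lem:window}(i),(iii) and Lemma \ref{lem:lc}(c), $F(X)$ is within $CL\lambda$ of $\E_\nu F(a+Z)$, except with $\nu$-probability $\eps/e$. Hence $\Lambda_f(2\eps)\le CL\lambda$.

For the isoperimetric bound, consider the logconcave vector $(Z,W)$ with $W=LT/\omega$. A $1$-Lipschitz function $F(Z,W)$ differs from $F(Z,\E_\nu W)$ by at most $L$ in mean. By \eqref{eq:kls}, its mean deviation is at most $CL$. Condition $\nu$ on the convex set $\Omega=\{|Z|\le\rho+CL\lambda\}$, where $C$ is chosen so that $\nu(\Omega^c)\le\eps/e$. This preserves logconcavity and increases mean deviations by at most a constant factor. So Lemma \ref{lem:lc}(d) applies to the conditioned law, with coefficient $c/L$.

On the convex support of that law, the map $(Z,W)\mapsto X=a+Z/T$ has Lipschitz constant at most
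\[
e+e^2(\rho+CL\lambda)\,\omega/L\le C\lambda,
\]
by Lemma \ref{lem:window}(ii) and $\omega\le2$. The image measure $\tilde\pi$ therefore has isoperimetric coefficient at least $c/(L\lambda)$. By construction, $\pi\ge c\tilde\pi$, and $\tilde\pi(E)\ge(\pi(E)-2\eps)/e$ for every Borel set $E$. This proves (b).
\end{proof}

\subsection{Lower bound for concentration}

\begin{proof}[Proof of Theorem \ref{thm:conclimit}]
If $k$ is bounded by an absolute constant, the standard Gaussian density is an example. So let $k$ be large, and put $j=\lceil k/2\rceil-1$ and $\beta=n-k<n-2j$. Write $x=(x',x'',z)\in\R^j\times\R^j\times\R^{n-2j}$. For small $\theta>0$, define
\[
K=\{|(x',x'')|\le1,\ |z|\le1\},\qquad N=\max\{|z|,\theta|x''|\},\qquad f=\big(\delta+(N-\theta^2)_+\big)^{-\beta}1_K,
\]
and let $A=\{N\le2\theta^2\}$. Off $A$, we have $f\le(|z|/2)^{-\beta}$, which is integrable on $K$. As in the proof of Theorem \ref{thm:limit}, we can choose $\delta\in(0,1)$ with $\pi(A)=1/2$. Then $\delta^{-\beta}\vol(A\cap K)$ is bounded below, so $\delta\to0$ as $\theta\to0$.

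By dominated convergence, $f1_{A^c}\to|z|^{-\beta}1_K$ in $L^1$. On $A$, we have $|x''|\le2\theta$, and given $(x'',z)$, the vector $x'$ is uniform in a ball of radius $\sqrt{1-|x''|^2}$. Now shrink the $z$ coordinates by the factor $\theta$, which preserves the class of $f$. As $\theta\to0$, the resulting distributions converge weakly to the equal mixture of the uniform measures on the unit balls of $\R^{2j}\times\{0\}$ and $\R^j\times\{0\}$.

For every $a=|a|e$ with $|e|=1$ and every $x$ in the unit ball,
\[
\Big||x-a|-\sqrt{1+|a|^2}\Big|\le(1-|x|^2)+2|\langle x,e\rangle| .
\]
Under either uniform measure, the right side is at most $C\sqrt{\log(2/\eta)/j}$ with probability at least $1-\eta/2$. On the other hand, the $1$-Lipschitz function $|x''|$ vanishes under the second measure, and exceeds $1/2$ with probability at least $0.9$ under the first.

Weak convergence gives couplings in which the points are arbitrarily close with arbitrarily high probability. So, for small $\theta$, we have $\Delta_f(\eta)\le C\sqrt{\log(2/\eta)/k}$ and $\Lambda_f(1/4)\ge1/4$.
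\end{proof}

\subsection{Discussion}

The factor $\log^2(2/v)$ in Theorem \ref{thm:main} grows as $v\to0$. We therefore obtain no uniform comparison for arbitrarily small sets, apart from those covered by Theorem \ref{thm:neck}, and we have not tried to optimize the logarithms. Our results concern the geometry of the density, and we claim no new sampling algorithm. Finally, the bottleneck of \cite{CDV} surrounds a point, while that of Theorem \ref{thm:limit} surrounds a segment. It is natural to ask whether tubes around convex sets of dimension $j$ are near-optimal cuts up to the exponent $1/(n-2-j)$.

\section{Appendix: proofs}

\subsection{The drift of the covariance}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Let $\|\cdot\|$ be the Hilbert--Schmidt norm. We first claim that an isotropic vector $X$ with logconcave density $e^{-U}$ satisfies
\begin{equation}\label{eq:stab}
\|\Cov(XX^T,U(X))-2I\|\le2\psi\sqrt{n-\Var U(X)} .
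\end{equation}
We may assume that $U$ is smooth and finite. To see this, convolve with a narrow Gaussian and restore isotropic position. The densities converge almost everywhere under a common exponential bound, so all the terms converge.

Let $\mathcal Lg=\tr\nabla^2g-\langle\nabla U,\nabla g\rangle$. For smooth compactly supported $g$, Bochner's formula and the convexity of $U$ give $\E\|\nabla^2g\|^2\le\E(\mathcal Lg)^2$. The functions $\mathcal Lg$ are dense among the mean-zero functions in $L^2(e^{-U})$ \cite{CFM}. Choose $g_j$ with $-\mathcal Lg_j\to U-\E U$. Integrating by parts,
\[
\E\tr\nabla^2g_j=\E\langle\nabla g_j,\nabla U\rangle=-\E[U\mathcal Lg_j]\longrightarrow\Var U .
\]
Therefore $\limsup_j\E\|\nabla^2g_j-I\|^2\le n-\Var U$. For a symmetric matrix $M$,
\[
\Cov(\langle MX,X\rangle,U)-2\tr M=2\lim_j\E\langle MX,\nabla g_j(X)-X\rangle .
\]
Since $\E X=0$, we may center the second vector. Apply Cauchy--Schwarz, and then \eqref{eq:kls} to each of its coordinates. This bounds the right side by $2\|M\|\psi\sqrt{n-\Var U}$, and proves \eqref{eq:stab}.

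The derivative of $\Sigma_u$ is $-\Cov_{\mu_u}\big((X-\E X)(X-\E X)^T,\,e^uV\big)$. Put $\Gamma_u=e^{2u}\Sigma_u$. Applied to the isotropic image of $\mu_u$, inequality \eqref{eq:stab} reads
\[
\|\Gamma_u^{-1/2}\,\Gamma_u'\,\Gamma_u^{-1/2}\|\le2\psi\sqrt{\chi(u)} .
\]
The left side is the speed of $\Gamma_u$ in the standard Riemannian metric on positive definite matrices. The distance between $P$ and $Q$ in that metric is $\|\log(P^{-1/2}QP^{-1/2})\|$ \cite[Chapter 6]{Bha}. Hence
\[
\Sigma_{u_0}=e^{2(u_1-u_0)}\,\Sigma_{u_1}^{1/2}e^N\Sigma_{u_1}^{1/2}
\]
for a symmetric $N$ with $\|N\|\le2\psi\int_{u_0}^{u_1}\sqrt\chi$. Take traces and use Jensen's inequality:
\[
\rho_{u_0}^2\ge e^{2(u_1-u_0)}\rho_{u_1}^2\exp\big(\tr(\Sigma_{u_1}N)/\rho_{u_1}^2\big).
\]
Finally, $|\tr(\Sigma_{u_1}N)|\le\sigma_{u_1}\rho_{u_1}\|N\|$.
\end{proof}

\subsection{The distance between two windows}

\begin{proof}[Proof of Lemma \ref{lem:length}]
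The function $w(u)\propto e^{\beta u}\int e^{-e^uV}$ is smooth and positive. Its logarithmic derivative is $S(u)=\beta-\E_{\mu_u}[e^uV]$. Differentiating once more gives
\begin{equation}\label{eq:chi}
\chi=k+S-S' .
\end{equation}
Since $\chi\ge0$, the function $e^{-u}(S+k)$ is non-increasing. For $0\le u'-u\le2h$, this implies
\begin{align}
S(u')\ge0\quad&\Longrightarrow\quad S(u)\ge S(u')/2-\sqrt k,\label{eq:left}\\
S(u)\le0\quad&\Longrightarrow\quad S(u')\le S(u)+\sqrt k.\label{eq:right}
\end{align}
Choose $S_*=C\sqrt k\lambda$ so that $S_*\ge4\sqrt k$ and $\eta e^{hS_*/4}>1$.

At the right endpoint of $I_0$, we have $S\le S_*$. Otherwise \eqref{eq:left} gives $S\ge S_*/4$ on $I_0$, and the right cell of $I_0$ would have probability at least $\eta e^{hS_*/4}>1$. Likewise, \eqref{eq:right} shows that $S\ge-S_*$ at the left endpoint of $I_1$. Let $u_0^*\in I_0$ be the first point at or after $u_0$ with $S\le S_*$. Let $u_1^*\in I_1$ be the last point at or before $u_1$ with $S\ge-S_*$. On each of the three resulting intervals $J$, we use $(\int_J\sqrt\chi)^2\le|J|\int_J\chi$ and \eqref{eq:chi}. Write $P_i=\int_{I_i}w$.

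\emph{The left interval.} Suppose that $\delta=u_0^*-u_0>0$. Then $S(u_0)>S_*$ and $w$ increases on $[u_0,u_0^*]$, so $\delta w(u_0)\le P_0$. By \eqref{eq:left}, $S\ge S(u_0)/4$ on the part of $I_0$ to the left of $u_0$. So $P_0/4\le4w(u_0)/S(u_0)$, and therefore $\delta S(u_0)\le16$. By \eqref{eq:left} again, $S\le3S(u_0)$ on $[u_0,u_0^*]$. Thus
\[
\delta\int_{u_0}^{u_0^*}\chi\le\delta\big(k\delta+48+S(u_0)\big)\le C .
\]

\emph{The right interval.} Suppose that $\delta=u_1-u_1^*>0$. Then $S(u_1)<-S_*$ and $w$ decreases on $[u_1^*,u_1]$, so $\delta w(u_1)\le P_1$. By \eqref{eq:right}, $S\le S(u_1)/2$ on the part of $I_1$ to the right of $u_1$. So $P_1/4\le2w(u_1)/|S(u_1)|$, and therefore $\delta|S(u_1)|\le8$. Thus
\[
\delta\int_{u_1^*}^{u_1}\chi\le\delta\big(k\delta+|S(u_1)|\big)\le C .
\]

\emph{The middle interval.} Let $d=u_1-u_0\ge h$. On $[u_0^*,u_1^*]$, monotonicity gives $S\le(S_*+k)e^d$. Since $w'=Sw$ and $\int w=1$,
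\[
w(u_1^*)\le w(u_0^*)+(S_*+k)e^d .
\]
Also $w(u_0^*)\ge w(u_0)\ge\eta/10$. So the integral of $S$ over this interval, which equals $\log(w(u_1^*)/w(u_0^*))$, is at most $d+C\lambda$. By \eqref{eq:chi} and $d\ge1/(4\sqrt k)$,
\[
\int_{u_0^*}^{u_1^*}\chi\le kd+d+C\lambda+2S_*\le Ck\lambda d .
\]
Adding the three contributions gives $\int_{u_0}^{u_1}\sqrt\chi\le C+C\sqrt{k\lambda}\,d\le C'\sqrt{k\lambda}\,d$.
\end{proof}

\end{document}
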